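# Width-Independent Descent on Deep Networks & the Failure of Non-Euclidean $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for Muon, Scion and their clipped variants assume smoothness in a layerwise norm. They explain training at scale only if the constants are independent of the network width $m$. We show that this fails: even for a tanh perceptron, $(L_0,L_1)$-smoothness on any fixed ball around the initialization forces $L_0+L_1=\Omega(\sqrt m)$. We then prove width-independent convergence in the feature-learning scaling, with no smoothness assumption on the objective and no constraint on the weights. With exact gradients, generalized gradient norm clipping with backtracking reaches an $\varepsilon$-stationary point in a number of steps that stays bounded as $m\to\infty$, for a class of networks that includes GELU Transformers. For networks with bounded activations, adding a small noise to the stored signals makes the bound polynomial: a constant, width-independent stepsize needs $\tilde O(N\,\mathrm{poly}(1/\varepsilon))$ steps on $N$ samples. The main tool is information theoretic. A method that has seen $n$ noisy gradients knows too little about the random initialization to find curvature much above $\sqrt n$.

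## 1 Introduction

Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025a) measure their updates in a layerwise norm, chosen so that one stepsize should serve every width. Pethick et al. (2025b) extend gradient clipping to such norms and prove descent under a non-Euclidean $(L_0,L_1)$-smoothness condition. They end by noting that networks train well even when their weights are unconstrained, and suggest that networks may satisfy a condition of this kind.

For this suggestion to explain large-scale training, the constants must not grow with the width $m$. The available smoothness bound in the spectral norm is $O(\sqrt m)$ (Xu et al., 2026). It certifies only stepsizes of order $m^{-1/2}$, and hence order $\sqrt m/\varepsilon^2$ iterations. Infinite-width theory does not close the gap, since it fixes the number of steps first and does not show that any fixed number suffices. This leaves the following question:

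> *On an actual deep network, can these methods be proven to descend and converge at a rate that does not deteriorate with the width?*

We show that they can, although the proposed explanation fails. Points of curvature $\sqrt m$ lie arbitrarily close to the initialization, but the optimizer does not find them.

Our contributions are as follows.

(i) We show that $L_0+L_1=\Omega(\sqrt m)$ is necessary on every fixed ball around the random initialization (Theorem 4.1).

(ii) With exact gradients, we prove that clipping with backtracking has width-independent iteration complexity on perceptrons, residual networks and Transformers of any fixed depth (Theorem 4.2). This bound is not explicit.

(iii) For capped networks, such as tanh perceptrons and soft-capped Transformers, we prove that a broad class of methods using $n$ gradients with noise level $\tau$ meets an effective smoothness constant of only $\tilde O(\sqrt n/\tau)$ (Theorem 4.4).

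(iv) We deduce a descent property and a polynomial, width-independent rate for unconstrained clipping with a constant stepsize (Theorem 4.5 and Corollary 4.6). To our knowledge, no such rate was known for deep nonlinear networks in the feature-learning scaling.

**Table 1.** Steps needed to reach $\|\nabla F\|_*\le\varepsilon$ at large width $m$, on $N$ samples.

| Networks | Gradients | Region | Steps | Reference |
|---|---|---|---|---|
| Perceptrons | exact | fixed radius | $O(\sqrt m\,\varepsilon^{-2})$ | from the bound of Xu et al. (2026) |
| Definition 2.1 | exact | unconstrained | bounded as $m\to\infty$ | Theorem 4.2 |
| Capped | dithered | fixed path length | $\tilde O(N\varepsilon^{-6})$ | Theorem 4.5 |
| Capped | dithered | unconstrained | $\tilde O(N\,\mathrm{poly}(1/\varepsilon))$ | Corollary 4.6 |

## 2 Preliminaries

For $u,u'\in\mathbb R^m$, let $|u|$ be the Euclidean norm, and write $|u|_m=|u|/\sqrt m$ and $\langle u,u'\rangle_m=\langle u,u'\rangle/m$.

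**Definition 2.1 (Network).** The parameter $\theta$ consists of vectors $v_1,\dots,v_p\in\mathbb R^m$ and finitely many $m\times m$ matrices. Given a sample $z$, the network computes nodes $u_1,\dots,u_J\in\mathbb R^m$. The first $p$ nodes are $u_j=v_j$. Each later node has one of three forms.

- *Matrix node:* $u_j=Wu_l$, where $l<j$ and $W$ is one of the matrices. Every matrix is used at least once and may be reused.
- *Entrywise node:* $u_j=\psi_j(u_1,\dots,u_{j-1};z)$, applied coordinate by coordinate. The function $\psi_j(\cdot;z)$ is $C^2$. Its value at $0$ and its first two derivatives are bounded, uniformly in $z$.
- *Gram node:* $u_j=\sum_{l\in I_j}\chi_{jl}(\Gamma_{I_j})u_l$, where $I_j\subset\{1,\dots,j-1\}$ and $\Gamma_I=(\langle u_l,u_{l'}\rangle_m)_{l,l'\in I}$.

The loss is $f(\theta,z)=\ell(\Gamma_I;z)\ge0$ for some index set $I$. The functions $\chi_{jl}$ and $\ell(\cdot;z)$ are $C^2$. They and their first two derivatives grow at most polynomially, uniformly in $z$. Neither the graph nor these functions depend on $m$.

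A node is *capped* if it is entrywise and $\psi_j$ is bounded. The network is *capped* if all inputs of matrix and Gram nodes are capped, and each input of the loss is capped or is a parameter vector.

For bounded data $z=(x,y)$, the basic capped example is the perceptron with $D$ hidden layers,
$$a_1=\tanh\Big(\sum_{j<p}x_jv_j\Big),\qquad a_{l+1}=\tanh(W_{l+1}a_l),\qquad f=\tfrac12\big(\langle v_p,a_D\rangle_m-y\big)^2. \tag{MLP}$$

Gram nodes express RMS normalization with a positive offset, and attention with logits scaled by $1/m$. Definition 2.1 therefore includes GELU Transformers with fixed depth, context length, vocabulary and number of heads. Such a Transformer becomes capped if normalization is replaced by a tanh layer, as in Zhu et al. (2025), and a soft cap is applied to every matrix input and to the queries, keys and values. ReLU, squared ReLU and SwiGLU are not covered.

We minimize $F(\theta)=\frac1N\sum_zf(\theta,z)$ over an arbitrary training set of $N$ samples. We use the sign and spectral geometry of Scion,
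$$\|\theta\|=\max\Big\{\max_j\|v_j\|_\infty,\ \max_W\|W\|_{\rm op}\Big\}.$$
The dual norm $\|\cdot\|_*$ adds the $\ell_1$ norms of the vector blocks and the nuclear norms of the matrix blocks.

The initialization $\theta^0$ has independent entries, $\mathcal N(0,1)$ in the vectors and $\mathcal N(0,1/m)$ in the matrices. This is the maximal update, or feature-learning, scaling (Yang and Hu, 2021). Let $\Theta_R$ be the set where all $|v_j|_m\le R$ and all $\|W\|_{\rm op}\le R$. The event $\mathcal I=\{\theta^0\in\Theta_3\}$ has probability at least $1-Je^{-m/2}$. On $\mathcal I$ we have $F(\theta^0)\le\Delta$, for a constant $\Delta$ depending only on the network.

**Constants.** Given $R\ge2$, the letter $C$ denotes a number in $[1,cR^c]$ that may change from line to line. Here $c$ depends only on the graph and the bounds in Definition 2.1. In particular, $C$ does not depend on $m$ or $N$.

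Let $D_{jl}$ be the partial Jacobian of node $j$ with respect to its input $u_l$, and let $g_l=m\,\partial\ell/\partial u_l$. Backpropagation computes
$$b_l=g_l+\sum_{j>l}D_{jl}^\top b_j,\qquad \nabla_{v_j}f=\frac{b_j}m,\qquad \nabla_Wf=\sum_{u_j=Wu_l}\frac{b_ju_l^\top}m, \tag{1}$$
where the last sum runs over the matrix nodes that use $W$.

**Observation I.** High curvature requires large entries in the backpropagated signals. Write $\operatorname{tail}_M(b)=\big(\frac1m\sum_i(|b_i|-M)_+^2\big)^{1/2}$.

**Lemma 2.2.** *Let $\theta,\theta'\in\Theta_R$, fix a sample, and let primes denote values at $\theta'$. Then $|u_j|_m$, $|b_j|_m$ and $\|\nabla f(\theta,z)\|_*$ are at most $C$. For every $M\ge1$,*
$$\|\nabla f(\theta',z)-\nabla f(\theta,z)\|_*\le C\Big(M\|\theta'-\theta\|+\max_j\operatorname{tail}_M(b_j)\Big).$$

Taking $M=C\sqrt m$ removes the tails and gives the worst-case constant $C\sqrt m$.

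**Observation II.** The initial matrix $W^0$ contributes $\langle W^0e_i,b_j\rangle$ to coordinate $i$ of a backpropagated signal. This can be as large as $\sqrt m$, but it has order one if $b_j$ is independent of the column $W^0e_i$. To make it large, an optimizer must first learn about that column. We will bound how fast it can do so.

## 3 Method

Generalized gradient norm clipping (Pethick et al., 2025b) is the update
$$\theta^{k+1}=\theta^k+\gamma\eta_k\operatorname{lmo}(d^k),\qquad \eta_k=\min\{\rho,-\langle d^k,\operatorname{lmo}(d^k)\rangle\}. \tag{GGNC}$$
In our norm, the linear minimization oracle $\operatorname{lmo}(d)$ equals $-\operatorname{sign}(d)$ on vector blocks. On matrix blocks it is minus the polar factor given by the reduced SVD. Thus $-\langle d,\operatorname{lmo}(d)\rangle=\|d\|_*$.

**Deterministic case.** Practical implementations replace the polar factor by a continuous approximation. We use the damped oracle $\operatorname{lmo}_\mu$. It equals $-d(d^\top d+\mu^2I)^{-1/2}$ on matrix blocks and has entries $-md_i/\sqrt{(md_i)^2+\mu^2}$ on vector blocks. Its norm is at most one. Since $s^2/\sqrt{s^2+\mu^2}\ge|s|-\mu$, counting ranks in (1) gives
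$$-\langle\nabla F,\operatorname{lmo}_\mu(\nabla F)\rangle\ge\|\nabla F\|_*-\mu JN. \tag{2}$$

> **Algorithm 1: Backtracking GGNC**
>
> **Input:** accuracy $\varepsilon>0$ and $\rho\in(0,\infty)$. Set $\mu=\varepsilon/(2JN)$. For $k=0,1,\dots$:
> 1. Set $d^k=\nabla F(\theta^k)$. Stop if $\|d^k\|_*\le\varepsilon$.
> 2. Set $\kappa_k=-\langle d^k,\operatorname{lmo}_\mu(d^k)\rangle$ and $\eta_k=\min\{\rho,\kappa_k\}$.
> 3. Set $\theta^{k+1}=\theta^k+\gamma_k\eta_k\operatorname{lmo}_\mu(d^k)$, with the largest $\gamma_k\in\{1,\frac12,\frac14,\dots\}$ such that $F(\theta^{k+1})\le F(\theta^k)-\gamma_k\eta_k\kappa_k/2$.

**Stochastic case.** A *dithered query* at $(\theta,z)$ runs exact forward and backward passes and reports
$$Y=(\tilde u_j,\tilde b_j)_{j\le J}=(u_j,b_j)_{j\le J}+\tau\xi,$$
where $\xi$ is a fresh standard Gaussian vector. Substituting the reported signals into the two gradient formulas of (1) gives an unbiased estimate of $\nabla f(\theta,z)$. This is a simple model of storing the signals at low precision. The objective $F$ is unchanged.

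> **Algorithm 2: Dithered GGNC**
>
> **Input:** stepsize $\gamma$, threshold $\rho$ and noise level $\tau$. For $k=0,1,\dots$:
> 1. Make one dithered query at $\theta^k$ for each training sample.
> 2. Let $d^k$ be the average of the resulting gradient estimates.
> 3. Apply (GGNC) with the exact $\operatorname{lmo}$.

## 4 Analysis

Can the existing analysis be applied with width-independent constants? It requires
$$\|\nabla F(\theta)-\nabla F(\theta')\|_*\le\big(L_0+L_1\|\nabla F(\theta)\|_*\big)\|\theta-\theta'\|\quad\text{whenever }\|\theta-\theta'\|\le1/L_1. \tag{3}$$

**Theorem 4.1.** *Consider (MLP) with $D\ge3$ and the single sample $(x,y)=(1,1)$. There is $c>0$, depending only on $D$, such that the following holds for each fixed $r\in(0,1]$. With probability tending to one as $m\to\infty$, the ball of radius $r$ around $\theta^0$ contains points $\theta,\theta'$ with*
$$\|\theta-\theta'\|\le\frac1{c\sqrt m},\qquad\|\nabla F(\theta)-\nabla F(\theta')\|_*\ge cr.$$
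*In particular, (3) on this ball forces $L_0+L_1=\Omega(r\sqrt m)$.*

The loss, the gradient and the spectral norms of the weights are bounded on this ball. Allowing the smoothness constant to depend on them therefore cannot remove the width.

### 4.1 Deterministic case

**Theorem 4.2.** *Fix any network, any training set and $\varepsilon,\rho>0$. There are $K<\infty$ and $\underline\gamma>0$, independent of $m$, such that with probability tending to one as $m\to\infty$, Algorithm 1 stops within $K$ steps and all its stepsizes are at least $\underline\gamma$.*

The numbers of function and gradient evaluations are thus both bounded. The proof relies on the descent property, which gives a finite length to any run that never stops. It uses compactness and yields no formula for $K$.

### 4.2 Stochastic case

The quantitative argument needs very little from the optimizer.

**Definition 4.3.** A method makes dithered queries at $(\theta_t,z_t)$ for $t=1,\dots,n$, where $\theta_t=\theta^0+U_t$. It is *$(R,\Lambda)$-admissible* if:

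(i) $U_t$ and $z_t$ are functions of the earlier reports and of independent internal randomness;

(ii) $\|U_t\|\le R$;

(iii) in every matrix block of $U_t$, column $i$ has Euclidean norm at most $\Lambda(1+A_{t,i})/\sqrt m$. Here $A_{t,i}$ is the largest $|\tilde u_{l,i}|$ reported before query $t$ among inputs $u_l$ of matrix nodes, and $A_{1,i}=0$.

Condition (iii) prevents the method from directly concentrating its update on a few columns. The definition places no other restriction on momentum, stepsizes or the choice of samples.

**Theorem 4.4 (Smoothness along the trajectory).** *Let the network be capped, and let $R\ge2$, $\tau,\zeta\in(0,\frac12]$ and $\Lambda\ge\sqrt n/\tau$. For a sufficiently large $C$, set*
$$L=C\Lambda\sqrt{\log(\Lambda/\zeta)}.$$
*For every $m\ge L^4$ and every $(R,\Lambda)$-admissible method, with probability at least $1-\zeta$ the event $\mathcal I$ holds and*
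$$\|\nabla f(\theta',z_t)-\nabla f(\theta_t,z_t)\|_*\le L\|\theta'-\theta_t\|+\zeta$$
*for all $t\le n$ and all $\theta'$ with $\|\theta'-\theta_t\|\le1$.*

A descent method needs about $L/\varepsilon^2$ steps, while $L$ grows only as the square root of the number of steps. Both requirements can therefore be met at once, without reference to $m$.

**Theorem 4.5.** *Let the network be capped, and let $R\ge2$ and $\varepsilon,\zeta\in(0,\frac12]$. There are parameters*
$$\tau=\varepsilon/C,\qquad L\le CN\varepsilon^{-4}\log\tfrac N{\varepsilon\zeta},\qquad K\le CN\varepsilon^{-6}\log\tfrac N{\varepsilon\zeta},$$
*all independent of $m$, with the following property. Run Algorithm 2 with $\gamma=1/(8L)$ and any $\rho\in[\varepsilon/2,\infty]$. Let $k_\star$ be the first $k$ such that $\|\nabla F(\theta^k)\|_*\le\varepsilon$ or $\sum_{k'<k}\gamma\eta_{k'}>R-1$. For every $m\ge L^4$, with probability at least $1-\zeta$, we have $F(\theta^0)\le\Delta$, $k_\star\le K$, and*
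$$F(\theta^{k+1})\le F(\theta^k)-\tfrac{\gamma\eta_k}2\|\nabla F(\theta^k)\|_*\qquad\text{for all }k<k_\star. \tag{4}$$

Summing (4) gives $\sum_{k<k_\star}\gamma\eta_k\le2\Delta/\varepsilon$. With $R=2+2\Delta/\varepsilon$, the second stopping condition cannot occur, and we obtain our main guarantee.

**Corollary 4.6.** *For every capped network there is a constant $c$ such that the following holds for all training sets and all $\varepsilon,\zeta\in(0,\frac12]$. Let*
$$K=cN\varepsilon^{-c}\log\tfrac N{\varepsilon\zeta}.$$
*One choice of $(\gamma,\rho,\tau)$ serves every width $m\ge K^4$. With probability at least $1-\zeta$, Algorithm 2 decreases $F$ at each step until it reaches $\|\nabla F\|_*\le\varepsilon$, and it does so within $K$ steps.*

**Remark 4.7.** With $\rho=\varepsilon/2$, clipping is active at every step before $k_\star$, which gives unconstrained Scion without momentum. With $\rho=\infty$ we obtain steepest descent. For widths $m<K^4$, the descent calculation in Appendix B.4 applies on $\mathcal I$ with $\tau=0$ and the worst-case constant $C\sqrt m\le CK^2$. The complexity is thus polynomial uniformly over these widths as well.

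## 5 Related work

**Generalized smoothness.** The $(L_0,L_1)$ condition is due to Zhang et al. (2020). Recent complexity bounds for it (Liang and Luo, 2026) and for the spectral geometry (Zhang and Lin, 2026) take the smoothness constants as given. Patel et al. (2022) showed that simple networks violate the condition globally. Theorem 4.1 is a local statement about width. Cutkosky et al. (2023) avoid smoothness altogether, but bound an average of nearby gradients and do not give descent.

**Smoothness of networks.** Large et al. (2024) derive smoothness in the modular norm from bounds on individual modules. The closest work is Xu et al. (2026), who identify the $\sqrt m$ worst-case growth in the spectral geometry. They obtain width-independent constants in other operator norms, in which the Gaussian initialization is unbounded. Theorem 4.1 strengthens their observation, while our positive results show that this growth need not affect the iteration count. Mu and Klabjan (2026) and Wang (2026) analyze gradient descent through smoothness bounds that grow with the parameters. By Theorem 4.1, bounds of that kind must depend on $m$ in our setting.

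**Wide networks.** Quantitative convergence is classical in the kernel regime, where features barely move (Du et al., 2019). Tensor programs describe feature learning over a fixed number of steps (Yang, 2020; Yang and Hu, 2021), as do the operator representations of arXiv:2612.28452. Theorem 4.2 combines the tensor program limit with Armijo's line search. Chen et al. (2025) show that infinite-width training reaches a global minimum if it converges, without a rate. Noci et al. (2024) observe that sharpness along training is nearly independent of width.

**Leave-one-out and privacy.** Leave-one-out arguments are a standard way to show that gradient methods avoid regions of high curvature (Ma et al., 2020). We combine this idea with two tools from adaptive data analysis, noise addition and description length (Dwork et al., 2015). We compare the laws of two runs and do not couple their iterates. This avoids an exponential dependence on the number of steps.

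## 6 Conclusion

Deep networks are not $(L_0,L_1)$-smooth uniformly in width, yet generalized clipping converges on them in a width-independent number of steps. Random initialization supplies the regularity that the landscape lacks.

The guarantees concern stationarity, not global optimality. The exponents and the width threshold are large, we do not claim that they are sharp, and the constants depend on the depth. It remains open whether a polynomial bound holds without dithering, or for uncapped networks.

# Appendix

## A Preliminaries

We use three known results.

**(F1)** (Boucheron et al., 2013.) If $\xi$ is standard Gaussian and $\varphi$ is $\kappa$-Lipschitz, then $\operatorname{Var}\varphi(\xi)\le\kappa^2$ and $\mathbb P(\varphi(\xi)>\mathbb E\varphi(\xi)+t)\le e^{-t^2/(2\kappa^2)}$.

**(F2)** (Davidson and Szarek, 2001.) For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_{\max}>\sqrt a+\sqrt b+t$ and $\sigma_{\min}<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

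**(F3)** (Master Theorem; Yang, 2020; Yang and Hu, 2021.) A *program vector* is obtained from the initial vectors by a fixed finite sequence of Lipschitz entrywise maps and multiplications by initial matrices or their transposes. For program vectors $q_1,\dots,q_a$ and any polynomial $P$, the average $\frac1m\sum_iP(q_{1,i},\dots,q_{a,i})$ converges almost surely to a finite constant as $m\to\infty$.

We also record two properties of Gram nodes. In the variables $u_l/\sqrt m$, a Gram node and the loss are $C^2$ maps whose derivatives on balls are bounded independently of the dimension. So when the inputs have $|\cdot|_m$-norm at most $C$,
$$\|D_{jl}\|_{\rm op}+|g_l|_m\le C,\qquad \|D_{jl}-D'_{jl}\|_{\rm op}+|g_l-g'_l|_m\le C\max_{l'}|u_{l'}-u'_{l'}|_m. \tag{5}$$

Moreover, by the chain rule:

**(G)** For a Gram node, $D_{jl}^\top b$ is a linear combination of $b$ and the inputs of the node. Likewise, $g_l$ is a linear combination of the inputs of the loss. The coefficients are continuous, polynomially bounded functions of the products $\langle\cdot,\cdot\rangle_m$ among these vectors.

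**Proof of Lemma 2.2.** Forward induction gives $|u_j|_m\le C$, $\|D_{jl}\|_{\rm op}\le C$ and $|u_j-u'_j|_m\le C\|\theta-\theta'\|$. Backward induction in (1) gives $|b_j|_m\le C$. Next,
$$b_l-b'_l=g_l-g'_l+\sum_{j>l}D_{jl}'^\top(b_j-b'_j)+\sum_{j>l}(D_{jl}-D'_{jl})^\top b_j.$$
For matrix and Gram nodes, the last summand has $|\cdot|_m$-norm at most $C\|\theta-\theta'\|$. For entrywise nodes, $D_{jl}-D'_{jl}$ is diagonal, and its $i$th entry is at most $C\min\{1,\max_{l'}|u_{l',i}-u'_{l',i}|\}$ in absolute value. Splitting $|b_{j,i}|\le M+(|b_{j,i}|-M)_+$ bounds this summand by $C(M\|\theta-\theta'\|+\operatorname{tail}_M(b_j))$.

Backward induction now bounds every $|b_l-b'_l|_m$ by the right-hand side of the lemma. The gradient bounds follow from (1), because $\|b/m\|_1\le|b|_m$ and the nuclear norm of $bu^\top/m$ is $|b|_m|u|_m$. ∎

## B Proofs for Section 4

In B.1 and B.2, "w.h.p." means with probability tending to one as $m\to\infty$.

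### B.1 Proof of Theorem 4.1

Write $\sigma=\tanh$. At initialization put $a=a_{D-2}$, $W=W_{D-1}$, $V=W_D$, and
$$h=Wa,\qquad q=v_p\odot\sigma'(V\sigma(h)),\qquad\phi=\langle v_p,a_D\rangle_m.$$
Conditionally on the previous layer, each layer has independent Gaussian preactivations. By the law of large numbers, $|a|_m$ and $|q|_m$ converge in probability to positive constants, and $\phi\to0$. Also, w.h.p., $\mathcal I$ holds and $|h_1|,\|v_p\|_\infty\le\log m$.

Let $\epsilon\in\{\pm1\}$ be the sign of $\langle Ve_1,q\rangle$. For $s\in\{0,1\}$, define $\theta_{(s)}$ by replacing $W$ and $V$ with
$$W+(s-h_1)\frac{e_1a^\top}{|a|^2}\qquad\text{and}\qquad V'=V+r\epsilon\frac{qe_1^\top}{|q|}.$$
Both points lie in the ball w.h.p., and their distance is $1/|a|=O(m^{-1/2})$.

At $\theta_{(s)}$ only the first coordinate of $h$ has changed, and it now equals $s$. The last preactivation therefore moves by at most $7$ in Euclidean norm. Hence $|q_{(s)}-q|=O(\log m)$ and $\phi_{(s)}=o(1)$.

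The first row of $\nabla_WF(\theta_{(s)})$ is
$$(\phi_{(s)}-1)\,\sigma'(s)\,\langle V'e_1,q_{(s)}\rangle\,a^\top/m.$$
Put $\kappa=\langle V'e_1,q\rangle$. The choice of $\epsilon$ gives $r|q|\le|\kappa|\le4|q|$. Up to an error of norm $o(1)$, the row equals $-\sigma'(s)\kappa a^\top/m$. The two rows thus differ in norm by at least
$$(\sigma'(0)-\sigma'(1))\,r\,|q|_m|a|_m-o(1).$$
The nuclear norm dominates the norm of a row, which proves the first claim.

For the second claim, either $L_1>c\sqrt m$, or (3) applies to this pair and gives $c^2r\sqrt m\le L_0+CL_1$. ∎

### B.2 Deterministic case: proof of Theorem 4.2

All objects in this subsection are sequences indexed by $m$. Call a random vector $u$ *tame* if, for every $\delta>0$, some program vector $q$ satisfies $|u-q|_m\le\delta$ w.h.p. Tame vectors have the following properties.

- **(T1)** They are closed under Lipschitz entrywise maps and under the initial matrices and their transposes, since these operations are Lipschitz in $|\cdot|_m$ on $\mathcal I$. A vector that can be approximated w.h.p. to every accuracy by tame vectors is tame.
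- **(T2)** For tame $u,u'$, the product $\langle u,u'\rangle_m$ converges in probability to a constant, by (F3) and approximation. Multiplication by a scalar that converges in probability to a constant preserves tameness.
- **(T3)** For tame $u$ and $\delta>0$, there is $M$ with $\operatorname{tail}_M(u)\le\delta$ w.h.p. Indeed, $\operatorname{tail}_M$ is 1-Lipschitz in $|\cdot|_m$, and a program vector satisfies $\operatorname{tail}_M(q)^2\le M^{-2}\frac1m\sum_iq_i^4$.
- **(T4)** If $\varphi$ is bounded and Lipschitz, and $b,u_1,\dots,u_j$ are tame, then $\varphi(u_1,\dots,u_j)\odot b$ is tame. To see this, truncate $b$ using (T3) and apply (T1).

Call a parameter $\theta$ *tame* if $\|\theta-\theta^0\|$ is bounded by a constant, its vectors are tame, and its matrices and their transposes map tame vectors to tame vectors. The initialization is tame. By (T1), so is any limit of tame parameters that is uniform over $m$ and over outcomes.

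**Lemma B.1.** *Let $\theta$ be tame.*

*(i) One update of Algorithm 1 from $\theta$, with a prescribed stepsize, gives a tame parameter.*

*(ii) There is a deterministic $r(\theta)>0$ such that, w.h.p., any two gradients of $F$ in the ball of radius $r(\theta)$ around $\theta$ differ by at most $\varepsilon/4$.*

*Proof.* For each sample, all $u_j$ and $b_j$ are tame, by induction using (T1), (T2), (T4) and (G). Part (ii) follows from Lemma 2.2 by first choosing $M$ through (T3) and then choosing the radius.

For (i), a matrix block $d$ of $\nabla F(\theta)$ sends $u$ to a finite sum of terms $\langle u_l,u\rangle_mb_j/N$. So $d$ preserves tameness, and similarly so does $d^\top$. Since $\|d\|_{\rm op}$ is bounded on $\mathcal I$, we may approximate $(s+\mu^2)^{-1/2}$ uniformly by polynomials on a fixed interval containing the spectrum of $d^\top d$. Hence $d(d^\top d+\mu^2I)^{-1/2}$ and its transpose preserve tameness.

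The vector blocks of $\operatorname{lmo}_\mu(\nabla F)$ are tame by (T1). Finally, $\langle\nabla F,\operatorname{lmo}_\mu(\nabla F)\rangle$ is a finite linear combination of products $\langle\cdot,\cdot\rangle_m$ of tame vectors. Thus $\eta$ converges in probability to a constant, and (T2) completes the proof. ∎

**A lower bound on the stepsize.** Suppose the event in (ii) holds, the iterate $\theta^k$ is within $r(\theta)/2$ of $\theta$, and the algorithm does not stop there. By (2), $\kappa_k\ge\varepsilon/2$. Any $\gamma\le r(\theta)/(2\rho)$ then decreases $F$ by at least $\gamma\eta_k(\kappa_k-\varepsilon/4)\ge\gamma\eta_k\kappa_k/2$. Consequently,
$$\gamma_k\ge\min\{1,r(\theta)/(4\rho)\}. \tag{6}$$

**The tree of runs.** For a finite word $\omega=(\gamma_0,\dots,\gamma_{k-1})$ of dyadic stepsizes, let $\theta(\omega)$ be the result of taking these steps without any tests. It is tame by Lemma B.1(i). Let $A_m(\omega)$ be the event that Algorithm 1 takes at least $k$ steps and begins with these stepsizes. Call $\omega$ *live* if $\limsup_m\mathbb P(A_m(\omega))>0$.

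The live words form a tree. Apply (6) with $\theta=\theta(\omega)$. Outside an event of vanishing probability, a run that begins with $\omega$ either stops or takes its next stepsize from a fixed finite set. In particular, the tree is finitely branching.

Suppose the tree is infinite. By König's lemma it has an infinite branch $(\gamma_k)$. Each prefix of the branch occurs together with $\mathcal I$ with positive probability for some $m$. The acceptance test and $F\ge0$ therefore give
$$\tfrac\varepsilon4\min\{\rho,\tfrac\varepsilon2\}\sum_k\gamma_k\le\Delta.$$
Step $k$ has norm at most $\rho\gamma_k$. So $\theta(\gamma_0,\dots,\gamma_{k-1})$ converges uniformly to a tame parameter $\theta^\infty$, and lies within $r(\theta^\infty)/2$ of it for all large $k$. The next prefix is live, so (6) forces $\gamma_k\ge\min\{1,r(\theta^\infty)/(4\rho)\}$ for all such $k$. This contradicts summability.

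The tree is therefore finite. A run can leave it only by choosing a stepsize outside one of the finite sets above, or by entering one of finitely many words that are not live. Each of these events has vanishing probability. Take $K$ to be the depth of the tree and $\underline\gamma$ its smallest stepsize, or $\underline\gamma=1$ if the depth is zero. ∎

### B.3 Stochastic case: proof of Theorem 4.4

We first show that a single Gaussian column perturbs the forward pass by a vector of bounded length that is spread over all coordinates.

**Lemma B.2.** *Let the network be capped. Fix $\theta^\circ\in\Theta_{R+3}$, a sample, a matrix block $W$ and an index $i$. For $w\in\mathbb R^m$, let $\bar w$ be its projection onto the Euclidean ball of radius $3$. Let $\delta_l(w)$ be the change in $u_l$ when $\bar we_i^\top$ is added to that block. Then $\delta_l$ is $C$-Lipschitz and $|\delta_l|\le C$. If $w\sim\mathcal N(0,I/m)$, then for every fixed $\beta\in\mathbb R^m\setminus\{0\}$,*
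$$\mathbb P\big(|\beta\odot\delta_l(w)|>C|\beta|_m+1\big)\le\exp\Big(-\frac m{C\|\beta\|_\infty^2}\Big).$$

*Proof.* At a matrix node $u_j=Wu_l$ that uses the perturbed block,
$$\delta_j=W^\circ\delta_l+\bar w\,(u^\circ_{l,i}+\delta_{l,i}). \tag{7}$$
The factor in parentheses is bounded because the input is capped. All other nodes are $C$-Lipschitz in their inputs. Induction gives the Lipschitz bound, and $\delta_l(0)=0$ gives $|\delta_l|\le C$.

We claim that $|\mathbb E\delta_l|\le C/\sqrt m$ for all $l$. By (F1), each coordinate of $\delta_l$ has variance at most $C/m$. So the claim for $l$ implies
$$\mathbb E\,\delta_{l,i'}^2\le C/m\qquad\text{for every coordinate }i'. \tag{8}$$
The claim is trivial for parameter vectors. Suppose it holds for all nodes before $j$.

- At a node of the form (7), use $\mathbb E\bar w=0$ and $|\mathbb E[\bar w\delta_{l,i}]|\le3(\mathbb E\delta_{l,i}^2)^{1/2}$. The other matrix nodes are fixed linear maps.
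- At an entrywise node, expand to first order. The mean of the linear term has norm at most $C/\sqrt m$. By (8), each coordinate of the remainder has mean at most $C/m$ in absolute value.
- At a Gram node, the linear term is handled in the same way. By (5), the remainder has norm at most $C\max_l|\delta_l|^2/\sqrt m\le C/\sqrt m$.

This proves the claim. By (8), $\mathbb E|\beta\odot\delta_l|\le C|\beta|_m$. The map $w\mapsto|\beta\odot\delta_l(w)|$ is $C\|\beta\|_\infty$-Lipschitz, so (F1) gives the tail bound. ∎

We now prove the theorem. Set
$$H=m^{1/4},\qquad M=C_\star\Lambda\sqrt{\log(\Lambda/\zeta)},$$
where $C_\star$ is chosen after the other constants. We will take $L\ge M$, so that $H\ge M$. Note that $n\le n/\tau^2\le\Lambda^2$ and $\Lambda/\zeta\ge4$.

Let $\xi^*_i$ be the largest absolute value of coordinate $i$ among the $Jn$ standard Gaussian vectors used to dither the forward nodes. Put
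$$X_i=\Lambda(1+\xi^*_i)+\max_{j\le p}|v^0_{j,i}|.$$
At every query, coordinate $i$ of each capped node and of each parameter vector is at most $CX_i$ in absolute value. By admissibility, column $i$ of each matrix block of $U_t$ has norm at most $CX_i/\sqrt m$. Also,
$$\mathbb P(X_i>\lambda)\le4Jn\,e^{-\lambda^2/(18\Lambda^2)}\qquad\text{for }\lambda\ge3\Lambda. \tag{9}$$

**Step 1: simulating a query without one column.** Fix a column $(W,i)$ and let $w=W^0e_i$. At query $t$, let $\theta_t^\circ$ be $\theta_t$ with $we_i^\top$ subtracted from the block $W$. A superscript $\circ$ denotes evaluation at $(\theta^\circ_t,z_t)$. On $\mathcal I$ we have $|w|\le3$ and $\theta_t^\circ\in\Theta_{R+3}$, and so $u_l-u_l^\circ=\delta_l(w)$.

For $s\in\mathbb Z^J$, define a simulated backward pass by
$$\hat b_l(s)=g_l^\circ+\sum_{j>l}D_{jl}^{\circ\top}\hat b_j(s)+\sum_{j:\,u_j=Wu_l}s_je_i.$$
The vector $\hat b_l(s)$ depends on $s$ only through the entries $s_j$ with $j>l$. If $\theta_t^\circ\in\Theta_{R+3}$ and $\|s\|_\infty\le H$, then $|\hat b_l(s)|_m\le C$.

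Define the *code* $s^t=s^t(W,i)$ in the order $j=J,\dots,1$, by letting $s^t_j$ be $\langle w,\hat b_j(s^t)\rangle$ rounded toward zero. Write
$$\hat b_j=\hat b_j(s^t),\qquad T_t(s)=\max_{j,l}|\hat b_j(s)\odot\delta_l(w)|.$$
We claim that on $\mathcal I$,
$$|b_l-\hat b_l|\le C\Big(1+\min\Big\{T_t(s^t),\ \max_{j>l}\|b_j\|_\infty\Big\}\Big), \tag{10}$$
where an empty maximum is zero.

To prove this, subtract the two backward recursions. By (5) and Lemma B.2, $|g_l-g_l^\circ|\le C$. Each node $j>l$ contributes at most $C|b_j-\hat b_j|$ plus the following amount.

- A matrix node using $W$ adds $|\langle w,\hat b_j\rangle-s^t_j|\le1$. Other matrix nodes add nothing.
- A Gram node adds $\|D_{jl}-D_{jl}^\circ\|_{\rm op}|b_j|\le(C/\sqrt m)(C\sqrt m)\le C$.
- An entrywise node adds the smaller of $|(D_{jl}-D^\circ_{jl})b_j|\le C\|b_j\|_\infty$ and $|(D_{jl}-D^\circ_{jl})\hat b_j|\le CT_t(s^t)$.

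Backward induction gives (10).

**Step 2: bounded codes give bounded signals.** At a matrix node $u_j=Wu_l$, use the simulation for the column $(W,i)$. On $\mathcal I$ it gives
$$|(D_{jl}^\top b_j)_i|\le|\langle w,b_j\rangle|+CX_i\le|s^t_j(W,i)|+1+3|b_j-\hat b_j|+CX_i. \tag{11}$$
At every other node, $|(D_{jl}^\top b_j)_i|\le C(|b_{j,i}|+X_i)$. We also have $|g_{l,i}|\le CX_i$. These two bounds use (G) and the fact that the network is capped.

Let $E_0=\mathcal I\cap\{\max_iX_i\le H\}$. Suppose $E_0$ holds and all columns satisfy $\|s^t\|_\infty\le H$. Then (10) and (11) give $\|b_l\|_\infty\le C(H+\max_{j>l}\|b_j\|_\infty)$, so $\|b_l\|_\infty\le CH$ for all $l$. Using (10) once more,
$$\max_j\|\hat b_j\|_\infty\le C_1H\qquad\text{for every column.} \tag{12}$$

Let $C_2$ be an upper bound for the threshold $C|\beta|_m+1$ of Lemma B.2, over all $\beta=\hat b_j(s)$ with $\|s\|_\infty\le H$ and $\theta_t^\circ\in\Theta_{R+3}$. Call query $t$ *good* if every column satisfies $\|s^t\|_\infty\le H$ and $T_t(s^t)\le C_2$. Let $E_t$ be the event that $E_0$ holds and queries $1,\dots,t$ are good.

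On $E_t$, Lemma B.2, (10) and (11) give the following at query $t$, for every column and every coordinate:
$$\big|(u_j,b_j)_{j\le J}-(u^\circ_j,\hat b_j)_{j\le J}\big|\le C_3,\qquad |b_{l,i}|\le C\Big(X_i+\max_W\|s^t(W,i)\|_\infty\Big). \tag{13}$$
The first norm is the unnormalized Euclidean norm. So, given its code, a column shifts the whole report by a bounded amount.

**Step 3: change of measure.** Fix a column, a time $t$, and a deterministic list $\bar s=(\bar s^1,\dots,\bar s^t)$ of vectors in $\mathbb Z^J$. Let $\mathbb Q$ be the law of the run in which each report $r<t$ is replaced by
$$Y_r=\big(u_j^\circ,\hat b_j(\bar s^r)\big)_{j\le J}+\tau\xi_r.$$
These reports do not use $w$. By Definition 4.3(i), under $\mathbb Q$ the column $w\sim\mathcal N(0,I/m)$ is independent of $(\theta_t^\circ,z_t)$.

Regard $\mathbb P$ and $\mathbb Q$ as laws of the initialization, the internal randomness and $Y_1,\dots,Y_{t-1}$. Given the preceding variables, $Y_r$ is Gaussian with covariance $\tau^2I$ under both laws. Let $\nu_r$ be its conditional mean under $\mathbb P$ minus its conditional mean under $\mathbb Q$, and put $\bar\nu_r=\nu_r\mathbf 1\{|\nu_r|\le C_3\}$. On the event that all $|\nu_r|\le C_3$, the density $d\mathbb P/d\mathbb Q$ equals
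$$\mathcal L=\prod_{r<t}\exp\Big(\frac{\langle\bar\nu_r,\xi_r\rangle}\tau-\frac{|\bar\nu_r|^2}{2\tau^2}\Big),$$
where $\xi_r$ is the noise under $\mathbb Q$. Successive conditioning gives $\mathbb E_{\mathbb Q}\mathcal L^2\le e^{C_3^2n/\tau^2}$.

By (13), all $|\nu_r|\le C_3$ when $E_{t-1}$ holds and the earlier codes agree with $\bar s$. For any event $A$ determined by the variables above, Cauchy–Schwarz therefore yields
$$\mathbb P\big(A\cap E_{t-1}\cap\{s^r=\bar s^r\text{ for all }r<t\}\big)\le e^{C\Lambda^2}\,\mathbb Q(A)^{1/2}. \tag{14}$$

**Step 4: counting codes.** Let $M\le\lambda\le H$. There are at most $(2\lambda+1)^{Jn}$ lists $\bar s$ with entries bounded by $\lambda$. For each of them, define
$$\begin{aligned}
A_1&=\Big\{\theta_t^\circ\in\Theta_{R+3},\ \max_j|\langle w,\hat b_j(\bar s^t)\rangle|>\lambda\Big\},\\
A_2&=\Big\{\theta_t^\circ\in\Theta_{R+3},\ \max_j\|\hat b_j(\bar s^t)\|_\infty\le C_1H,\ T_t(\bar s^t)>C_2\Big\}.
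\end{aligned}$$
Independence gives $\mathbb Q(A_1)\le Ce^{-\lambda^2/C}$. Since $m/H^2=H^2$, Lemma B.2 gives $\mathbb Q(A_2)\le Ce^{-H^2/C}$.

Suppose $E_{t-1}$ holds and $t$ is the first query at which $\|s^t\|_\infty>\lambda$ for our column. Let $j$ be the largest index with $|s^t_j|>\lambda$. Form a list from the true codes, replacing the entries $1,\dots,j$ of $s^t$ by zero. This leaves $\hat b_j$ unchanged, so $A_1$ holds for that list. Summing (14) over all lists,
$$\mathbb P\big(E_{t-1},\ \|s^t\|_\infty>\lambda\ge\max_{r<t}\|s^r\|_\infty\big)\le(2\lambda+1)^{Jn}e^{C\Lambda^2}e^{-\lambda^2/C}\le e^{-\lambda^2/(2C)}. \tag{15}$$
The last inequality holds for all $\lambda\ge M$ once $C_\star$ is large, because $n\le\Lambda^2$.

If $E_{t-1}$ holds and $E_t$ fails, there are two cases.

*Case I: some column has $\|s^t\|_\infty>H$.* This is covered by (15) with $\lambda=H$.

*Case II: all codes are bounded by $H$, and some column has $T_t(s^t)>C_2$.* By (12), $A_2$ holds for the true list of that column. The same summation bounds the probability by $e^{-H^2/C}$ for each column.

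There are at most $Jm=JH^4$ columns. Together with (9), this gives
$$\mathbb P(E_n^c)\le Je^{-m/2}+CnH^4e^{-H^2/(C\Lambda^2)}\le\zeta/2$$
for large $C_\star$, since $H\ge M$.

**Step 5: the tails.** Put $S_i=X_i+\max_{t,W}\|s^t(W,i)\|_\infty$. By (9) and (15),
$$\mathbb P(E_n,\ S_i>2\lambda)\le Cn\,e^{-\lambda^2/(C\Lambda^2)}\qquad\text{for all }\lambda\ge M,$$
where for $\lambda>H$ the event is empty. Integrating over $\lambda$,
$$\mathbb E\big[\mathbf 1_{E_n}\operatorname{tail}_{2M}(S)^2\big]\le C\Lambda^4e^{-M^2/(C\Lambda^2)}=C\Lambda^4(\zeta/\Lambda)^{C_\star^2/C}. \tag{16}$$

On $E_n$, (13) gives $|b_{l,i}|\le CS_i$ at every query. By Lemma 2.2, for all $t\le n$ and all $\theta'$ with $\|\theta'-\theta_t\|\le1$,
$$\|\nabla f(\theta',z_t)-\nabla f(\theta_t,z_t)\|_*\le C_4\big(M\|\theta'-\theta_t\|+\operatorname{tail}_{2M}(S)\big),$$
where $C_4$ does not depend on $C_\star$. Choose $C_\star$ so that (16) is at most $\zeta^3/(2C_4^2)$. By Markov's inequality, $\mathbb P(E_n,\ C_4\operatorname{tail}_{2M}(S)>\zeta)\le\zeta/2$.

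Every requirement on $C_\star$ is polynomial in $R$, so the theorem follows with $L=C_4M$. ∎

### B.4 Proof of Theorem 4.5

**Parameters.** Suppose a query point lies in $\Theta_{R+3}$ and all its noise vectors satisfy $|\xi|_m\le2$. By (1) and Lemma 2.2, its gradient estimate has error at most $C\tau$ in the dual norm. Choose $\tau=\varepsilon/C$ so that this error is at most $\varepsilon/8$.

For an integer $K$, set
$$n=NK,\qquad\Lambda=2R\sqrt{Jn}/\tau,\qquad\zeta'=\varepsilon\zeta/8.$$
Let $L$ be given by Theorem 4.4 for $(\Lambda,\zeta')$, with its constant large enough that $L$ exceeds the gradient bound of Lemma 2.2 on $\Theta_{R+3}$. Then
$$L\le C\varepsilon^{-1}\sqrt{NK\log\tfrac{NK}{\varepsilon\zeta}}.$$
Taking $K=\lceil C'N\varepsilon^{-6}\log\frac N{\varepsilon\zeta}\rceil$ with $C'$ large therefore ensures
$$K>32L\Delta/\varepsilon^2, \tag{17}$$
and gives the stated bound on $L$.

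Modify Algorithm 2 so that it freezes if its next iterate would violate Definition 4.3(ii) or (iii). Both conditions can be checked from the reports, so its first $K$ iterations form an admissible method. We show that, with high probability, it does not freeze before $k_\star$.

**The columns of the polar factor.** Fix an iteration and a matrix block. Let $\tilde A=A+\tau\Xi$ have as its columns the reported inputs of that matrix, one for each input node and sample. There are $q\le JN$ columns, and $A$ is fixed given the current iterate.

Project onto the orthogonal complement of the columns of $A$ and apply (F2). Since $m\ge L^4\ge25q$,
$$\sigma_{\min}(\tilde A)\ge\tau\big(\sqrt{m-q}-\sqrt q-\sqrt m/4\big)\ge\tau\sqrt m/2$$
except with probability $e^{-m/32}$. The row space of the block $d$ lies in the column span of $\tilde A$. If $\Pi$ is the orthogonal projector onto that span, then
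$$|\operatorname{lmo}(d)e_i|\le|\Pi e_i|\le\frac{|\tilde A^\top e_i|}{\sigma_{\min}(\tilde A)}\le\frac{2\sqrt{JN}}{\tau\sqrt m}\max_{l}|\tilde A_{il}|.$$
Summing over steps shows that conditions (ii) and (iii) hold as long as the path length $\sum_k\gamma\eta_k$ is at most $R$.

We now work on the event that the conclusion of Theorem 4.4, all these singular value bounds, and all bounds $|\xi|_m\le2$ hold. Its complement has probability at most
$$\zeta'+JKe^{-m/32}+2Jne^{-m/2}\le\zeta.$$
This event is contained in $\mathcal I$, so $F(\theta^0)\le\Delta$.

**Descent.** Let $k<\min\{k_\star,K\}$, and assume inductively that the method has not frozen. Write $G=\|\nabla F(\theta^k)\|_*>\varepsilon$ and $s=\gamma\eta_k$. Since $\|d^k-\nabla F(\theta^k)\|_*\le\varepsilon/8$,
$$\langle\nabla F(\theta^k),\operatorname{lmo}(d^k)\rangle\le-\tfrac34G,\qquad\tfrac12\gamma\varepsilon\le s\le\tfrac98\gamma G\le1.$$
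The path length after this step is at most $R$, so the method does not freeze.

All $N$ samples were queried at $\theta^k$. Average the inequality of Theorem 4.4 over them and integrate along the step. This gives
$$F(\theta^{k+1})\le F(\theta^k)-\tfrac34sG+\tfrac L2s^2+\zeta's\le F(\theta^k)-sG\big(\tfrac34-\tfrac9{128}-\tfrac18\big)\le F(\theta^k)-\tfrac12sG,$$
which is (4).

Each such step lowers $F$ by at least $\gamma\varepsilon^2/4=\varepsilon^2/(32L)$. Since $F\ge0$ and $F(\theta^0)\le\Delta$, inequality (17) rules out $K$ such steps. Hence $k_\star<K$. ∎
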